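# Structure Learning in Ergodic Factored MDPs without Enumerating Parent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents the Parent Ordering Algorithm (POA), which finds the influential parents in an ergodic factored-state MDP with $n$ factors in time nearly quadratic in $n$. It uses a single trajectory and is not told the in-degree $K$. Earlier algorithms for general transition tables need $n^{\Omega(K)}$ time. POA applies when each factor changes with probability of order $\rho$ per step and $\rho K$ is small. The tables are otherwise arbitrary.

We show that $\rho\asymp 1/K$ is the threshold for such a result. Above it, both finding the parents and acting near optimally take $n^{\Omega(\rho K)}$ time, assuming that sparse parity with noise is hard. When the factors are binary and the agent also sees which were resampled, we give a matching $n^{O(1+\rho K)}$ algorithm. Under a stronger slowness condition, POA and a planner give a near optimal return, with sample and time bounds in which the exponent of $n$ does not depend on $K$.

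## 1. Introduction

A factored-state MDP (FMDP) describes $d^n$ states with $n$ factors of $d$ values each. If every factor depends on at most $K$ parents, the transition function of an action has about $nd^{K+1}$ parameters. When the parents are known, an agent with a planner can act near optimally at a cost polynomial in this number (Kearns & Koller, 1999). This paper asks when the same holds if neither the parents nor $K$ are known.

SLF-RMax (Strehl et al., 2007), Met-RMax (Diuk et al., 2009) and SLF-UCRL (Rosenberg & Mansour, 2021) take $K$ as input and keep statistics for every candidate parent set. Chakraborty & Stone (2011) dispense with that input under a condition on the planning horizon, and Guo & Brunskill (2017) under other assumptions. Both still enumerate parent sets, so all of these algorithms take $n^{\Omega(K)}$ time. The greedy method of Hallak et al. (2015) is faster, but assumes that parents can be detected one at a time. That fails for a parity.

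Chakraborty & Stone also isolated what the search is for. In their *Sequential Structure Learning Problem*, the agent receives an ordering of the factors with the parents first, and the factor $\binom{n}{2K}$ disappears from their bound. The ordering has to come from domain knowledge.

We determine when the agent can compute the ordering itself. Suppose that each factor changes with probability of order $\rho$ per step. The deciding quantity is the *churn* $\lambda=\rho K$, which bounds the expected number of a factor's parents that change in one step. Holding the noise parameter of Section 2 fixed, our results are as follows.

1. **Small churn.** If $\lambda\log(4/\Delta)$ is below a constant, POA finds every parent of influence at least $\Delta$ and no false parent. It takes time $n^2\log n\cdot\mathrm{poly}(1/\rho,1/\Delta)$. It needs no faithfulness, reversibility, mixing time or out-degree bound (Theorem 3.2).
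2. **Large churn.** For $\lambda\ge132$, the trajectories of pairs of factors may carry no information about the parents, even with $\Delta=1/4$. Under the sparse parity hypothesis, every algorithm needs time $n^{\Omega(\lambda)}$ (Theorem 6.1).
3. **The exponent.** For binary factors whose resampling times are visible, time $n^{O(1+\lambda)}$ suffices for all $\lambda$, up to factors independent of $n$ (Theorem 4.1). The lower bound covers this model, so its exponent is $\Theta(1+\lambda)$.
4. **Return.** With horizon $T$ and accuracy $\epsilon$, suppose that $\lambda(K+\log(nT/\epsilon))$ is below a constant. Then an agent that is not told $K$ earns a near optimal return. Its samples and computation, planning aside, are polynomial in $n$ and $2^K$ (Theorem 5.1).

The closest techniques come from learning undirected graphical models. Bshouty et al. (2005) showed that examples from a random walk can be computationally easier than independent ones, and Bresler et al. (2018) learned Ising models from Glauber dynamics. Gaitonde et al. (2025a) bypassed the parity barrier for higher order fields when update attempts are visible. Gaitonde et al. (2025b) learned Ising models from changes alone, and Shen et al. (2026) treat Gaussian models. From the two papers of Gaitonde et al. we borrow the ideas of estimating a squared difference and of counting short cycles of changes.

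Those works concern reversible chains that update one site at a time, where confounding can be suppressed by shrinking the observation window. In an FMDP the dynamics is directed, all factors move in parallel, and the time step is fixed. This is why a threshold appears, and it calls for a different statistic and analysis.

Section 2 sets up the model. Sections 3 and 4 give the two structure learning algorithms, Section 5 the agent, and Section 6 the lower bound. Section 7 lists what remains open.

## 2. Background and Concepts

States are vectors $x\in\mathbb Z_d^n$, and $e_j$ is the $j$th unit vector. The action set is $A$. The reward $R(x,a)\in[0,1]$ is known. Given the state and action, the factors move independently.

For $g\ne0$, factor $k$ *makes move $g$* if it goes from $x_k$ to $x_k+g$. We write $p_{k,g}(x)$ for the probability of this, and $p_k=\sum_{g\neq 0}p_{k,g}$. The set $Par_k$ consists of $k$ and the factors on which these probabilities depend, and $|Par_k|\le K$. All of these may vary with the action. We learn one action at a time by repeating it, so we omit it from the notation.

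The FMDP is *$(\rho,\kappa)$-slow*, for $0<\rho\le1/2$ and $\kappa\geq1$, if always

$$p_k(x)\le\rho\qquad\text{and}\qquad p_{k,g}(x)\ge\rho/\kappa .$$

The second inequality is a quantitative form of ergodicity: it makes every policy ergodic. Note that $d-1\le\kappa$. The agent knows $\rho$ and $\kappa$, and sees only the states. We set $\lambda=\rho K$.

A *warm-up* runs the process for $t\ge 0$ steps with probability $\rho(1-\rho)^t$. Let $\mu_x$ be the law of the state after a warm-up from $x$. Any mixture of the laws $\mu_x$ is called *warm*. A *probe of length $L$* is a warm-up followed by $L$ recorded steps. By a Chernoff bound, $N$ warm-ups take at most $2N/\rho$ steps, except with probability $e^{-N/4}$.

Fix a target factor $i$, and let $f(x)=(p_{i,g}(x)/\rho)_{g\ne0}$. For $j\ne i$, using the Euclidean norm, define

$$I_j(\mu)=\sum_{h\ne0}\mathbf E_{x\sim\mu}\|f(x+he_j)-f(x)\|^2 .$$

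The *influence* of $j$ on $i$ is $\min_x I_j(\mu_x)$. It is positive exactly for the parents. Every input of a noisy parity has constant influence, however many inputs there are.

For $0<\Delta\le1$, *$\Delta$-recovery* means finding, for each $i$, a subset of $Par_i$ that contains $i$ and every parent of influence at least $\Delta$.

The next lemma says that a warm distribution tolerates extra noise. For a set $Y$ of factors, let $\mu_Y$ be the marginal of $\mu$. Let $H_\eta(y,y')=\eta^{\mathrm{dist}(y,y')}$, where dist is Hamming distance on $\mathbb Z_d^Y$. Inequalities between vectors or matrices are entrywise.

**Lemma 2.1.** *If $\mu$ is warm, $|Y|\le K$ and $\eta>0$, then*

$$\mu_YH_\eta\le e^{4\lambda+4\kappa K\eta}\,\mu_Y\qquad\text{and}\qquad \mu_Y\ge(e^6\kappa)^{-K}.$$

*Proof.* Let $P$ be the transition matrix. The geometric warm-up gives $(1-\rho)\mu P\le\mu$. From state $x$, the factors in $Y$ go to $y'$ with probability at least $(1-\rho)^KH_{\rho/\kappa}(x_Y,y')$. Hence

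$$\mu_YH_{\rho/\kappa}\le(1-\rho)^{-K-1}\mu_Y\le e^{4\lambda}\mu_Y .$$

Checking one coordinate at a time gives $H_\eta H_{\eta'}\ge H_{\eta+\eta'}$. Iterating the last display $\lceil\kappa\eta/\rho\rceil$ times proves the first claim. For the second, take $\eta=1/\kappa$. Every entry of $\mu_YH_\eta$ is then at least $\kappa^{-K}$, and $4\lambda+4K\le6K$. □

In particular, a parent that changes $f$ by $\sigma$ in even one context has influence at least $(e^6\kappa)^{-K}\sigma^2$.

Our first algorithm needs the following condition. Here $c$ is an absolute constant, which we have not optimized; $c=10^{-13}$ suffices.

**Condition S.** $\ \kappa^{10}\rho K\log_2(4/\Delta)\le c$.

The condition implies $K\le1/\rho$. POA's cost is polynomial in this upper bound, whereas a search over parent sets would be exponential in it.

## 3. Structure Learning at Small Churn

### 3.1. Parent Ordering Algorithm

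Compare two histories. In one, $j$ and $i$ move together. In the other, $j$ moves first and $i$ follows. To leading order they differ only in whether $i$ reads the old or the new value of $j$. If both factors move back and the comparison is repeated, the difference is squared, so it cannot cancel across contexts.

The difficulty is that other factors move in the meantime, react to $i$ and $j$, and act back on them. We will remove most of this effect by taking high order differences in the delay between the two moves.

Let $C\ni i$ be the parents found so far, and let $j\notin C$. Step $t$ of a probe leads from state $x_t$ to state $x_{t+1}$, with $x_0\sim\mu$. For moves $g,h$ and delays $s,s'\ge0$, put $\tau=s+2$. Let $\mathcal E^{g,h}_{s,s'}$ be the event that, in steps $0,\dots,\tau+s'$, the factors of $C\cup\{j\}$ make exactly these six moves:

- $j$ makes move $h$ at step $0$, and $i$ makes move $g$ at step $s$;
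- both move back at step $s+1$;
- $j$ makes move $h$ at step $\tau$, and $i$ makes move $g$ at step $\tau+s'$.

For an array $\varphi_{s,s'}$, write

$$D_m\varphi=\sum_{s,s'=0}^m(-1)^{s+s'}\binom ms\binom m{s'}\varphi_{s,s'} .$$

With $r=\lceil\log_2(2/\Delta)\rceil$, the *score* of $j$ is

$$Sc_j(C)=\rho^{-6}\sum_{g,h}D_r\,\mathbf{Pr}\big[\mathcal E^{g,h}_{s,s'}\big].$$

The empirical score $\widehat{Sc}_j(C)$ uses frequencies in place of probabilities.

> **Algorithm 1: POA**
>
> **input:** $\rho,\kappa,\Delta,\delta$
>
> 1. Take $N=\lceil2^{17}\kappa^8\rho^{-12}\Delta^{-6}(\rho^{-1}+\ln(4n^2/\delta))\rceil$ consecutive probes of length $2r+3$.
> 2. For each factor $i$, start with $C=\{i\}$.
> 3. While some $j\notin C$ has $\widehat{Sc}_j(C)\ge\Delta/(2\kappa^4)$, append to $C$ the $j$ with the largest empirical score.
> 4. Output $C$ for factor $i$.

The key fact is that the error of a score is small relative to the largest influence among the parents not yet found.

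**Lemma 3.1.** *Assume Condition S. Let $\mu$ be warm and $i\in C\subseteq Par_i$. Put $I_*=\max_{k\in Par_i\setminus C}I_k(\mu)$, or $0$ if this set is empty, and let $\varepsilon_0=(I_*+\Delta/2)/(8\kappa^4)$. Then every $j\notin C$ satisfies*

$$Sc_j(C)\ge\kappa^{-4}I_j(\mu)-\varepsilon_0,$$

*and every $j\notin Par_i$ satisfies $Sc_j(C)\le\varepsilon_0$.*

We prove it in Section 3.2, after deriving the main theorem.

**Theorem 3.2.** *In any $(\rho,\kappa)$-slow FMDP satisfying Condition S, from any start state, POA achieves $\Delta$-recovery with probability at least $1-\delta$. It uses*

$$O\big(\kappa^8\rho^{-14}\Delta^{-6}\log(2n/\delta)\big)$$

*steps, and its running time is $n^2$ times this bound.*

*Proof.* Let $x^{(\ell)}$ be the state in which probe $\ell$ starts its warm-up, and put $\mu=\frac1N\sum_\ell\mu_{x^{(\ell)}}$. This distribution is random, but it is always warm. Scores are linear in $\mu$, so $\widehat{Sc}_j(C)-Sc_j(C)$ is an average of $N$ martingale differences.

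The events $\mathcal E^{g,h}_{s,s'}$ are disjoint. One probe therefore contributes at most $\rho^{-6}4^r\le16\rho^{-6}\Delta^{-2}$ in absolute value. There are at most $n^22^K\le n^22^{1/\rho}$ triples $(i,j,C)$ with $C\subseteq Par_i$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ all their empirical scores are accurate to $\Delta/(16\kappa^4)$. The empirical scores then satisfy Lemma 3.1 with error $(I_*+\Delta)/(8\kappa^4)$.

Suppose inductively that $C\subseteq Par_i$.

- If $I_*\ge\Delta$, some parent scores at least $3I_*/(4\kappa^4)$, and each non-parent scores at most $I_*/(4\kappa^4)$. So POA appends a parent.
- If $I_*<\Delta$, each non-parent scores below $\Delta/(4\kappa^4)$. So POA appends a parent or stops.

Thus POA never selects a non-parent. It stops only when every missing parent has $I_j(\mu)<\Delta$, and hence influence below $\Delta$.

Except with probability $e^{-N/4}\le\delta/2$, the probes take at most $3N/\rho$ steps. Each target needs at most $K$ passes of cost $O(nrN)$, and $Kr\le1/\rho$. □

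When all parents have influence at least $\Delta$, POA returns the exact structure. Its order of selection is then the ordering that the sequential problem takes as given.

### 3.2. Analysis of the Score

We expand the score in the speed of the process. For complex $z$, give move $g$ of factor $k$ the weight $zp_{k,g}(x)$, and give staying put the weight $1-zp_k(x)$. These weights sum to one. The weight of a path is the product of these weights over factors and steps.

Let $\mathbf E^z$ denote the sum over paths against their weights, with $x_0\sim\mu$. At $z=1$ this is the true expectation. The following bound, which does not depend on $n$, uses a weighted norm familiar from statistical mechanics (Ruelle, 1969).

**Lemma 3.3.** *Let $|Y|\le2K$, let $\eta=2e|z|\rho$, and suppose $L\eta\le1/K$. Prescribe what each factor of $Y$ does in each of $L$ steps, with $w$ moves in all. From any start state, the total weight of the paths that obey this prescription has modulus at most $e^2(e|z|\rho)^w$.*

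*Proof.* For a function $\varphi$ of the state, define

$$\|\varphi\|_\theta=\inf\sum_Xe^{\theta|X|}\|\varphi_X\|_\infty .$$

The infimum is over decompositions $\varphi=\sum_X\varphi_X$ in which $\varphi_X$ depends only on the factors in $X$. Let $\mathcal T_t$ be the one-step weight operator restricted to the prescription for step $t$, and let $w_t$ be the number of moves prescribed there.

Suppose $\varphi$ depends only on $X$. In $\mathcal T_t\varphi$, the factors outside $X\cup Y$ sum out. Each prescribed move has weight of modulus at most $|z|\rho$. For every other $k\in X\cup Y$, write its weight as a unit mass on staying put, plus a correction. The correction has total absolute mass at most $2|z|\rho$ and depends only on $Par_k$.

Expand the product. The term that takes the correction on a set $B$ depends on at most $|X|+K(|B|+w_t)$ factors. Its sup norm is at most $(2|z|\rho)^{|B|}(|z|\rho)^{w_t}\|\varphi\|_\infty$. For $0\le\theta\le1/K$, summing over $B$ gives

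$$\|\mathcal T_t\varphi\|_\theta\le e^{\theta|X|}(1+\eta)^{|X|+|Y|}(e|z|\rho)^{w_t}\|\varphi\|_\infty .$$

For general $\varphi$ it follows that

$$\|\mathcal T_t\varphi\|_\theta\le e^{\eta|Y|}(e|z|\rho)^{w_t}\|\varphi\|_{\theta+\eta}.$$

Apply this to $\mathcal T_0\cdots\mathcal T_{L-1}1$ with $\theta=0,\eta,\dots,(L-1)\eta$. The claim follows from $\|\cdot\|_\infty\le\|\cdot\|_0$, $\|1\|_\theta\le1$ and $L\eta|Y|\le2$. □

*Proof of Lemma 3.1.* Fix $g,h$, and write $\mathcal E=\mathcal E^{g,h}_{s,s'}$. Define

$$o(x)=\frac{p_{i,g}(x)}{1-zp_i(x)},\qquad \alpha=\frac{o(x_0)}{o(x_s)},\qquad \alpha'=\frac{o(x_\tau)}{o(x_{\tau+s'})},$$

$$F_{s,s'}(z)=(z\rho)^{-6}\,\mathbf E^z[1_{\mathcal E}],\qquad G_{s,s'}(z)=(z\rho)^{-6}\,\mathbf E^z[1_{\mathcal E}(1-\alpha)(1-\alpha')].$$

Every path in $\mathcal E$ has at least six moves. So $F$ is a polynomial, and $G$ is analytic for $|z|<1/\rho$. The score is $\sum_{g,h}D_rF(1)$. We write $[z^k]$ for the $k$th Taylor coefficient.

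**Step 1: cancellation.** We claim that

$$[z^k]D_rF=[z^k]D_{k+1}G\qquad\text{for }0\le k<r. \tag{1}$$

Fix the initial values of the factors in $C\cup\{j\}$; we sum over them afterwards. Consider a step in which these factors stay put, with $j$ displaced by $h$ and the others at their initial values. Let $M(z)$ be the weight matrix of such a step, indexed by the configurations of all remaining factors.

Since $M(0)$ is the identity, $M^s=\sum_l\binom sl(M-\mathrm{Id})^l$ with $(M-\mathrm{Id})^l=O(z^l)$. Hence, if the vectors $u(z),v(z)$ are analytic at $0$ and independent of $s$,

$$[z^k]\,u^\top M^sv\ \text{ is a polynomial in } s\text{ of degree at most }k. \tag{2}$$

For $s\ge1$, steps $1,\dots,s-1$ each contribute $M$, so $F_{s,s'}$ has the form $u^\top M^{s-1}v$. Thus $\varphi(s)=[z^k]F_{s,s'}$ agrees for $s\ge1$ with a polynomial $\tilde\varphi$ of degree at most $k$. For every $m>k$,

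$$\sum_s(-1)^s\binom ms\varphi(s)=\varphi(0)-\tilde\varphi(0),$$

which does not depend on $m$. The same holds in $s'$. Therefore $[z^k]D_rF=[z^k]D_{k+1}F$.

Next use the identity $1=(1-\alpha)(1-\alpha')+\alpha+(1-\alpha)\alpha'$.

Multiplying a path's weight by $\alpha$ replaces the weight $zp_{i,g}(x_s)$ of the first move of $i$ by $z\,o(x_0)\,(1-zp_i(x_s))$. This is the weight of staying put at step $s$, times a function of $x_0$. The transitions of the other factors at step $s$ depend on $x_s$, in which $i$ has not yet moved. Consequently $(z\rho)^{-6}\mathbf E^z[1_{\mathcal E}\alpha]$ has the form $u^\top M^sv$ for all $s\geq 0$, **including $s=0$**. By (2), $D_{k+1}$ annihilates its $k$th coefficient.

In the same way, the term with $(1-\alpha)\alpha'$ has the form $u^\top M^{s'}v$ for all $s'\ge0$, and is annihilated. Only $G$ remains, which proves (1).

**Step 2: the leading term.** We have $G_{s,s'}=0$ if $s=0$ or $s'=0$, so $D_1G(0)=G_{1,1}(0)$. At $z=0$, only the paths with exactly six moves contribute. Writing $\tilde x=x+ge_i+he_j$,

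$$G_{1,1}(0)=\mathbf E_{x\sim\mu}\left[\big(f_g(x+he_j)-f_g(x)\big)^2\;\frac{p_{j,h}(x)^2\,p_{i,-g}(\tilde x)\,p_{j,-h}(\tilde x)}{\rho^4}\right].$$

The sum over $g,h$ is at least $\kappa^{-4}I_j(\mu)$, and it is zero if $j\notin Par_i$.

**Step 3: bounds on a circle.** Let $|z|=z_0:=1/(30\kappa\lambda r)$ and $\eta=2ez_0\rho$. For $s,s'\le r$, the event $\mathcal E$ spans $L=s+s'+3\le5r$ steps. Hence $\kappa KL\eta\le1$, and also $z_0\rho\le1/30$. Lemma 3.3 with $Y=C\cup\{j\}$ gives $|F_{s,s'}(z)|\le e^8$. We will show

$$|G_{s,s'}(z)|\le16e^{17}\kappa^3I_*. \tag{3}$$

We may assume $s,s'\ge1$. Direct calculation gives

$$1-\alpha=\frac{p_{i,g}(x_s)-p_{i,g}(x_0)}{p_{i,g}(x_s)}+\frac{zp_{i,g}(x_0)}{1-zp_i(x_0)}\cdot\frac{p_i(x_s)-p_i(x_0)}{p_{i,g}(x_s)} .$$

So $|1-\alpha|\le2\kappa^{3/2}\|f(x_s)-f(x_0)\|$, and likewise for $\alpha'$.

Let $U=Par_i\setminus(C\cup\{j\})$. On $\mathcal E$, both $\alpha$ and $\alpha'$ are determined by $x_0$ and the moves in $U$. Group the paths from $x_0$ according to these moves. By Lemma 3.3 with $Y=Par_i\cup\{j\}$, a group with $w$ moves in $U$ has total weight of modulus at most $e^8(z_0\rho)^62^{-w}\eta^w$.

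Introduce a reference walk $y_t$, with $y_0\sim\mu$ and expectation $\tilde{\mathbf E}$. In each step, each factor of $U$ independently makes each move with probability $\eta/(1+(d-1)\eta)$. All other factors stay put. Since $(1+(d-1)\eta)^{|U|L}\le e$, the number $\eta^w$ is at most $e$ times the reference probability of those moves. Therefore

$$|G_{s,s'}|\le4e^9\kappa^3\,\tilde{\mathbf E}\Big[2^{-w}\,\|f(y_s+he_j)-f(y_0)\|\;\|f(y_{\tau+s'}+he_j)-f(y_\tau)\|\Big]. \tag{4}$$

Update the factors of the reference walk one at a time. At any moment, a factor holds a given non-initial value with probability at most $L\eta$. By Lemma 2.1, the marginal of the walk on $Par_i$ is therefore always at most $\mu_{Par_i}H_{L\eta}\le e^8\mu_{Par_i}$. Let $V$ be the sum of the squared norms of the increments of $f$ over these single updates. Then

$$\tilde{\mathbf E}V\le LK\eta\,e^8I_*\le e^8I_*,\qquad \tilde{\mathbf E}\|f(y_t+he_j)-f(y_t)\|^2\le e^8I_* .$$

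The second bound holds because $j$ is either in $Par_i\setminus C$ or not a parent.

By Cauchy–Schwarz, $\|f(y_t)-f(y_{t'})\|^2\le wV\le2^wV$. Hence

$$\tilde{\mathbf E}\big[2^{-w}\|f(y_t+he_j)-f(y_{t'})\|^2\big]\le4e^8I_* .$$

Applying Cauchy–Schwarz in (4) proves (3).

**Step 4: summation.** By (1),

$$D_rF(1)=G_{1,1}(0)+\sum_{k=1}^{r-1}[z^k]D_{k+1}G+\sum_{k\ge r}[z^k]D_rF .$$

The coefficients of $D_m$ have absolute sum $4^m$. Put $\gamma=4/z_0=120\kappa\lambda r$. Condition S gives $\gamma\le1/(1024e^{17}\kappa^9)$. Apply Cauchy's estimate on $|z|=z_0$, and sum over the at most $\kappa^2$ pairs $(g,h)$. The last two sums contribute, in absolute value, at most

$$128e^{17}\kappa^5\gamma I_*+2e^8\kappa^2\gamma^r\le\frac{I_*+2^{-r}}{8\kappa^4}\le\varepsilon_0 .$$

Together with Step 2, this proves the lemma. □

## 4. Structure Learning at Arbitrary Churn

Let $d=2$. Any slow FMDP can then be run as follows. In each step, each factor is *activated* independently with probability $\rho$, and an activated factor $k$ flips with probability $p_k(x)/\rho$. Activations are *announced* if the agent sees which factors were activated. This is the parallel analogue of the observation model of Bresler et al. (2018).

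With announcements, Condition S can be dropped. In this section only, the algorithm receives the bound $K$.

**Theorem 4.1.** *Let $m=\lceil151\kappa\lambda+\log_2(32\kappa)\rceil$. In any binary $(\rho,\kappa)$-slow FMDP with announced activations, $\Delta$-recovery is possible with probability at least $1-\delta$, using $Z\log(2n/\delta)$ steps and time $n^{m+1}Z\log(2n/\delta)$. Here*

$$Z=\mathrm{poly}\big(2^{\lambda K},(2\kappa)^K,1/\rho,1/\Delta\big).$$

*Proof.* **The statistic.** Use probes of length three. Let $u_{t,k}$ indicate that $k$ is activated at step $t$. Put $q=1-f$ and $q_t=q(x_t)$. Define

$$a_t=\frac{1\{i\text{ is activated at step }t\text{ and does not flip}\}}{\rho},\qquad b_t=\frac{1-u_{t,i}}{1-\rho},$$

$$\Gamma_C=(b_0a_1a_2-a_0b_1a_2-a_0a_1b_2)\prod_{k\in C\setminus\{i\}}\frac{(1-u_{0,k})(1-u_{1,k})}{(1-\rho)^2}.$$

Both $a_t$ and $b_t$ vanish unless $i$ keeps its value. Given $x_t$, they have means $q_t$ and $1$, and they are independent of what the other factors do at step $t$.

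Let $\mathbf E^C$ refer to the process started from $\mu$ in which the factors of $C$ are never activated. Let $\psi$ be a mean-zero function of the activations outside $C$ in steps 0 and 1. Since $\mathbf E^C[q_0^2\psi]=0$, we obtain

$$\mathbf E[\Gamma_C\psi]=\mathbf E^C[\Xi\psi],\qquad\text{where }\ \Xi=(q_1-q_0)(q_2-q_0). \tag{5}$$

As in Theorem 3.2, we can estimate all the instances of (5) used below to a common accuracy $\vartheta$, with respect to one warm $\mu$.

**Growing.** For $t\in\{0,1\}$ and $B$ disjoint from $C$ with $1\le|B|\le m$, let $\psi_{B,t}=\prod_{k\in B}(u_{t,k}-\rho)$. Start with $C=\{i\}$. While some estimate of $\mathbf E[\Gamma_C\psi_{B,t}]$ has modulus at least $2\vartheta$, add that $B$ to $C$.

The conditional law of $\Xi$ given the activations depends only on those in $Par_i^2=\bigcup_{k\in Par_i}Par_k$. So (5) vanishes for $\psi_{B,t}$ unless $B\subseteq Par_i^2$. Hence $C\subseteq Par_i^2$ throughout, and $|C|\le K^2$. At termination, all the tested expectations have modulus at most $3\vartheta$.

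**Missing parents are weak.** Let $U=Par_i\setminus C$ at termination, and put $\mathcal D=\rho\sum_{k\in U}I_k(\mu)$. Let $w_t$ count the activations in $U$ at step $t$, and let $w=w_0+w_1$. Consider the truncated inclusion–exclusion polynomial

$$\beta(v)=\sum_{l\le m}(-1)^l\binom vl .$$

It satisfies $\beta(0)=1$, and $|\beta(v)|=\binom{v-1}m$ for integers $v\ge1$.

Expand $\beta(w_t)$ in the functions $\psi_{B,t}$. The coefficients have absolute sum at most $3^K$, and the constant term is the same for $t=0$ and $t=1$. Therefore

$$\big|\mathbf E^C[\Xi\,(\beta(w_1)-\beta(w_0))]\big|\le6\cdot3^K\vartheta. \tag{6}$$

If $w_0=0$ then $\Xi=0$. If $w_1=0$ then $\Xi=(q_1-q_0)^2$. Counting only the outcomes with a single activation gives

$$\mathbf E^C[\Xi\,1\{w_1=0\}]\ge e^{-4\lambda}\mathcal D/\kappa .$$

The other contributions to (6) have $w_0>m$ or $w_1>m$. Let $V$ be the sum of squared increments of $q$ when the flips are applied one at a time. Then $|\Xi|\le wV$, so these contributions total at most

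$$2\,\mathbf E^C[4^wV\,1\{w>m\}]\le2^{-m}\,\mathbf E^C[8^wV].$$

Given $x_0$, a record of activations and flips in $U$ with $w$ activations has probability at most $\rho^w$. Put $\eta=8\rho$. Compare with a reference walk in which the three outcomes (inactive, activated and unchanged, flipped) have probabilities proportional to $1,\eta,\eta$. Its normalizing constant is at most $e^{32\lambda}$. Its marginal on $Par_i$ is always at most $\mu_{Par_i}H_{2\eta}$. By Lemma 2.1,

$$\mathbf E^C[8^wV]\le e^{32\lambda}\cdot2\eta\,e^{4\lambda+64\kappa\lambda}\sum_{k\in U}I_k(\mu)\le16e^{100\kappa\lambda}\mathcal D .$$

By the choice of $m$, the other contributions are at most $e^{-4\lambda}\mathcal D/(2\kappa)$. So (6) gives $\mathcal D\le12\kappa e^{4\lambda}3^K\vartheta$.

Let $\omega$ be the largest change in $q$ obtainable by altering the factors in $U$. Lemma 2.1 gives $\omega^2\le K(e^6\kappa)^K\mathcal D/\rho$. Choose $\vartheta$ small enough that these bounds force $\omega\le\Delta/(16\kappa)$, and that $\vartheta\le\Delta/(16\kappa)$. Every parent outside $C$ then has influence below $\Delta$.

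**Pruning.** For each $j\in C\setminus\{i\}$, estimate (5) for the set $C\setminus\{j\}$ and

$$\psi=\frac{(u_{0,j}-\rho)(1-u_{1,j})}{\rho(1-\rho)^2}.$$

This is the conditional mean of $\Xi$ given $(u_{0,j},u_{1,j})=(1,0)$, minus its conditional mean given $(0,0)$. It is within $3\omega$ of

$$\mathbf E_{x\sim\mu}\big[(p_j(x)/\rho)\,(q(x+e_j)-q(x))^2\big].$$

The last quantity is zero for a non-parent and at least $I_j(\mu)/\kappa$ for a parent. Keeping $i$ and those $j$ whose estimate is at least $\Delta/(2\kappa)$ therefore achieves $\Delta$-recovery.

**Cost.** Every statistic used is $O(\rho^{-3}e^{4\lambda K})$ in modulus. For each target, the union bound ranges over $2^{K^2}$ sets $C$ and $O(n^m)$ functions $\psi$. Also $1/\vartheta=\mathrm{poly}((2\kappa)^K,1/\rho,1/\Delta)$, and there are at most $K^2$ growing passes. The stated bounds follow. □

## 5. Order and Exploit

We return to general $d$ with no announcements, and use POA to act. Let $U^*$ be the optimal asymptotic average return. Let $T$ be at least the $\epsilon$-return mixing time of an optimal policy (Kearns & Singh, 2002). That policy's expected $T$-step average return is then at least $U^*-\epsilon$ from every state.

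As is usual for FMDPs, we assume a planner. Given a model, it returns a $T$-step policy whose average return in that model is within $\epsilon$ of the best, from every state.

For $0<\epsilon,\delta<1$ and $k\ge1$, put

$$\epsilon'=\frac{\epsilon}{nT},\qquad \nu_k=(e^6\kappa)^{-k},\qquad \Delta_k=\frac{\nu_k\epsilon'^2}{4\kappa k^2},\qquad \delta_k=2^{-k-1}\delta,$$

$$\ell_k=\ln\frac{8n|A|d^{k+1}}{\delta_k},\qquad N'_k=\left\lceil\frac{32\kappa^2\ell_k}{(\epsilon'\nu_k)^2}\right\rceil .$$

Let $N_k$ be the number of probes POA takes with parameters $\Delta_k$ and $\delta_k/(2|A|)$. Let $E_k=3|A|(N_k+N'_k)/\rho$. Call $k$ *admissible* if

$$\kappa^{10}\rho k\log_2(4/\Delta_k)\le c .$$

The agent can check admissibility without knowing $K$. The agent, *Order and Exploit*, runs rounds $k=1,2,\dots$ as follows.

1. For each action, run POA with parameters $\Delta_k$ and $\delta_k/(2|A|)$.
2. For each action, take $N'_k$ new probes of length one. Estimate each factor's table over the parents that POA returned, by empirical frequencies. Fill unvisited rows arbitrarily.
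3. Call the planner on this model, and run its policy for $\lceil E_{k+1}/\epsilon\rceil$ blocks of $T$ steps. If $k+1$ is not admissible, run it forever.

**Theorem 5.1.** *Suppose the FMDP is $(\rho,\kappa)$-slow and its unknown in-degree $K$ is admissible. There is a time*

$$t_0=\mathrm{poly}\big(n,|A|,(2\kappa)^K,T,1/\rho,1/\epsilon,\log(2/\delta)\big)$$

*such that, with probability at least $1-\delta$, the following hold for all $t\ge t_0$.*

- *The average reward of Order and Exploit over its first $t$ steps is at least $U^*-8\epsilon$.*
- *Its computation up to time $t$ is polynomial in $t$, apart from $O(\log t)$ planner calls.*
- *Every model given to the planner uses only true edges.*

*The degrees of both polynomials are absolute constants.*

For constant $\kappa$, admissibility of $K$ asks that $\lambda(K+\log(nT/\epsilon))$ be below a constant.

*Proof.* Every round that is run satisfies Condition S. For $k\ge K$ this is because $k$ is admissible. For $k<K$ it is because $\Delta_k\ge\Delta_K$. All $k\le K$ are admissible, so round $K$ is reached. By Theorem 3.2, in round $k$ POA returns only true parents and achieves $\Delta_k$-recovery, except with probability $\delta_k/2$.

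Consider a round $k\ge K$. By Lemma 2.1, changing one missing parent changes $f$ by at most $\sqrt{\kappa\Delta_k/\nu_k}=\epsilon'/(2k)$ in $\ell_1$. So two states that agree on the returned parents have vectors of move probabilities within $\epsilon'/2$ in $\ell_1$.

Each probe of step 2 hits a given row with conditional probability at least $\nu_k$. By Azuma–Hoeffding, except with probability $\delta_k/4$, two things hold:

- every row is hit at least $N'_k\nu_k/2$ times;
- every move count is within $\sqrt{2N'_k\ell_k}\le N'_k\nu_k\epsilon'/(4\kappa)$ of the sum of that move's true probabilities over the visits to the row.

Each factor's estimated next-value law is then within $\epsilon'$ of the truth in total variation, at every state. Under any policy, the laws of $T$-step trajectories differ by at most $nT\epsilon'=\epsilon$. Comparing the planned and optimal policies in the model shows that each block has conditional expected average reward at least $U^*-4\epsilon$.

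Except with a further probability $\delta_k/4$, steps 1 and 2 of round $k$ last at most $E_k$ steps. All these failure probabilities sum to at most $\delta/2$.

Let $S_b$ be the total shortfall of the first $b$ block averages below their conditional means. The process $\exp(\epsilon S_b-\epsilon^2b/2)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,

$$S_b\le\epsilon b/2+\ln(2/\delta)/\epsilon\quad\text{for all }b .$$

The learning steps of round $K$ end by time $t_K=\sum_{k\le K}(E_k+T\lceil E_k/\epsilon\rceil)$. Take $t_0=\max\{t_K/\epsilon,\ 2T\ln(2/\delta)/\epsilon^2\}$. For $t\ge t_0$, each of the following costs at most $\epsilon t$ in total reward:

- the steps before exploitation begins in round $K$;
- later learning steps, since each learning period follows an exploitation period at least $1/\epsilon$ times as long;
- one unfinished block;
- the shortfall of the completed blocks.

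Adding the $4\epsilon t$ lost in expectation gives $8\epsilon t$. The computational claims follow from Theorem 3.2 and the geometric growth of the rounds. □

## 6. Hardness Results

In the *$k$-sparse parity problem*, one receives independent pairs $(\xi,\zeta)$ with $\xi$ uniform in $\{\pm1\}^m$. Either $\zeta$ is an independent uniform sign, or $\zeta$ equals $\prod_{l\in J}\xi_l$ flipped independently with probability $1/4$, for an unknown $k$-set $J$. The task is to distinguish the two cases with advantage $1/6$.

The *sparse parity hypothesis* says that this needs expected time $m^{\Omega(k)}$. The best known algorithms improve on exhaustive search only by a constant factor in the exponent (Valiant, 2015).

Slowness seems to rule out independent examples. The reduction shows that $O(1/\rho)$ slow factors can nevertheless produce an exactly fresh random bit at every step.

**Theorem 6.1.** *Fix $K$ and a rational $\rho\le1/2$ with $k=\lfloor\rho K/66\rfloor\ge1$. For each $m\ge k$ there are binary $(\rho,4)$-slow FMDPs $M_J$, indexed by the $k$-subsets $J$ of $\{1,\dots,m\}$. They have $n=\Theta(m)$ factors, two actions, in-degree at most $K$, a common reward and start state, and $U^*=3/4$. They satisfy the following.*

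1. *Under any fixed action sequence, the joint trajectory of any $k$ factors has the same law for all $J$.*
2. *If an algorithm achieves $\frac14$-recovery in every $M_J$ in time $t$ with probability at least $2/3$, then $k$-sparse parity can be solved in expected time $O(nt)$.*
3. *The same follows if an agent, in time $t$, earns average reward at least $2/3$ over a prescribed number of steps, with probability at least $2/3$ in every $M_J$.*

*Parts 2 and 3 also hold with announced activations.*

*Proof.* **A fresh bit.** A *dial* consists of $b=\lceil64/\rho\rceil$ factors. When $v$ of them equal 1, its sign is $(-1)^{\lfloor v/24\rfloor}$. For each configuration of the dial, we choose flip probabilities in $[\rho/4,\rho]$ that make the next sign exactly uniform.

For $\theta\in[0,1]$, let zeros flip with probability $\rho(1+3\theta)/4$ and ones with probability $\rho(4-3\theta)/4$. As $\theta$ goes from 0 to 1, the mean of the next count increases linearly by $3b\rho/4\ge48$. It therefore passes through two consecutive points of the form $24l+12$.

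The variance of the next count is at most 65. At such a point, Chebyshev's inequality shows that the next sign is $(-1)^l$ with probability at least $1-65/144>1/2$. We thus have two settings whose expected signs are opposite. Pass from one to the other by changing one flip probability at a time. The expected sign is affine in each, so it vanishes at some rational setting. Use that setting.

**The FMDP.** A *block* is a dial together with a *marker*, a factor that flips with probability $\rho$ in every state. The sign of the block is the dial's sign, negated if the marker equals 1. Take $m$ independent blocks, with signs $\xi_1,\dots,\xi_m$. The next sign vector is uniform and independent of the whole past.

There is one more factor $y\in\{\pm1\}$, and the actions are $a\in\{\pm1\}$. With probability $\rho$, $y$ is redrawn. It then equals $a\prod_{l\in J}\xi_l$ with probability $3/4$. The reward is $1\{y=1\}$. Initially $y=-1$ and all other factors are 0.

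The flip probability of $y$ is $\rho/4$ or $3\rho/4$, so the FMDP is $(\rho,4)$-slow. Its in-degree is at most $k(b+1)+1\le65K/66+1\le K$. The policy $a=\prod_{l\in J}\xi_l$ is optimal, with return $3/4$. The marker of each block in $J$ has influence $1/4$ on $y$.

**Part 1.** If $y$ is not among the observed factors, the claim is immediate. Otherwise the observed factors meet at most $k-1$ blocks, so they miss some block of $J$. At times $t\ge1$, that block's signs make the parity a sequence of independent uniform signs, independent of the observed blocks. At time 0 the parity is $+1$ for every $J$.

**Parts 2 and 3.** Given samples $(\xi^{(t)},\zeta^{(t)})$ for $t\ge1$, simulate the FMDP as follows. At step $t$, draw each block's activations and next configuration conditionally on its next sign being the one in $\xi^{(t+1)}$. Rejection sampling needs two trials on average. If $y$ is redrawn, set it to $a_t\zeta^{(t)}$. The simulator generates $\zeta^{(0)}$ itself, since the initial parity is known. For parity samples this reproduces $M_J$ exactly, including its activations. If the algorithm exceeds its time bound, stop and declare the labels independent.

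A $\frac14$-recovery of the parents of $y$ reveals $J$, which can be checked on a constant number of new samples. This proves part 2.

For part 3, suppose the labels are independent signs. Then $y$ is a symmetric two-state chain, whatever the agent does. Started at $-1$, it is dominated by the same chain started uniformly. Its average reward therefore exceeds $1/2$ with probability at most $1/2$. Testing whether the average reward reaches $2/3$ has advantage at least $1/6$. □

Under the sparse parity hypothesis, both tasks thus need time $n^{\Omega(\rho K)}$. Planning in a known $M_J$ is trivial, so the hardness lies in learning.

For binary factors with $\kappa=4$ and $\Delta=1/4$, Theorems 3.2 and 6.1 locate the threshold. An exponent of $n$ independent of $K$ is attainable when $\rho K$ is below a constant, and unattainable when $\rho K\to\infty$. With announced activations, Theorems 4.1 and 6.1 show that the optimal exponent is $\Theta(1+\rho K)$.

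## 7. Conclusion and Future Work

We have shown that in a slowly changing ergodic FMDP, the ordering needed for sequential structure learning can be computed from experience in time nearly quadratic in $n$. The method stops working at the scale where one parent changes per step. Beyond that scale the exponent of $n$ must grow, under the sparse parity hypothesis.

Three questions remain open.

- We do not know whether the factor $\log(4/\Delta)$ in Condition S is necessary. It is the reason that parents which matter in a single context, and Theorem 5.1, require $\rho$ of order $1/K^2$ or less.
- We have proved the bound $n^{O(1+\rho K)}$ only for binary factors with announced activations.
- Our analysis requires all factors to be slow, with comparable rates. Allowing some fast or deterministic factors would cover more domains.

Our constants and polynomial degrees are far from practical, and we report no experiments.
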